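\documentclass{article}

\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\PROOF}{\noindent\textit{Proof: }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lh}{\widehat{L}_N}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\textbf{Every Loosening of the Lipschitz Estimate Increases \\ the Asymptotic Error of NSM on Random Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nonlinear Set Membership (NSM) regressor is known to approach the nearest neighbor rule as its Lipschitz estimate $L$ grows. We determine what this costs in prediction accuracy when the dataset is large. The setting is a fixed Lipschitz ground-truth on a compact set, any norm on $\R^d$, and noiseless samples at distinct points of a stationary ergodic trajectory with conditional densities, which includes independent sampling from a density. We find the limit law of the rescaled error, uniformly over all estimates that the data do not falsify. Wherever the gradient is nonzero, the size of the limiting error increases strictly with $L$ in the stochastic order, as a consequence of the Brunn--Minkowski inequality. Hence the largest observed slope is asymptotically as good as the best non-falsified estimate chosen with knowledge of the ground-truth. For every norm and dimension, the mean limiting error is within a factor $8$ of the smaller of the mean nearest neighbor error and $1/d$ times the mean guaranteed error bound. Under separate assumptions, two monotonicity results are also given for noisy labels.
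\end{abstract}

\section{Introduction}

Controllers that rely on learned models need both a prediction and a bound on its error. The Nonlinear Set Membership (NSM) approach \cite{milanese}, also called Lipschitz interpolation \cite{sukharev,beliakov} or kinky inference \cite{lacki}, obtains the two from the data and a single number $L$, an estimate of the best Lipschitz constant $L^\star$ of the ground-truth. It has been used for this reason in model predictive control \cite{canale}. The error bound is only guaranteed when $L\geq L^\star$, and since $L^\star$ is unknown, users tend to inflate their estimates.

Maddalena and Jones \cite{mj} studied the effect of this inflation on the regressor. They showed that it converges in $\mathcal{L}^2$ to the nearest neighbor (NN) rule as $L\to\infty$, and that the distance between the two models decreases monotonically in one dimension. They left aside the distance of either model to the ground-truth, which is the quantity that would justify the effort of refining $L$.

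The available error analyses do not settle the matter. For given sample locations, the worst-case error over all $L^\star$-Lipschitz functions is the same for every $L\geq L^\star$, the NN rule included (see \eqref{eq.worst} below). Its behavior under random sampling is well understood \cite{krieg}. Under bounded noise, Huang, Roberts and Calliess \cite{huang} proved upper bounds on the convergence rate, again of the same order for all valid $L$. Uniform recovery bounds for a variant with locally averaged labels were recently given in \cite{hong}. In practice, $L$ is often set to the largest observed slope \cite{strongin,lacki} or tuned on validation data with a global optimizer \cite{poki}. One is thus left with the question: \textit{does a tighter Lipschitz estimate give better predictions, and by how much?}

Contributions: We answer this question for a fixed ground-truth as the number of samples $N$ tends to infinity. The main results hold for all norms and dimensions, for noiseless labels, and for the random, possibly dependent, samples of Assumption~\ref{as.samples}. The error multiplied by $N^{1/d}$ has an explicit limit law (Theorem~\ref{th.limit}). Wherever the gradient is nonzero, every tail probability of this law increases strictly with $L$ (Theorem~\ref{th.mono}). It follows that no choice of a non-falsified $L$ asymptotically beats the largest observed slope (Theorem~\ref{th.tuning}). Moreover, in the limit and in the mean,
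\[
\text{NSM error}\;\asymp\;\min\Big\{\text{NN error},\ \frac{\text{guaranteed error bound}}{d}\Big\}
\]
with the absolute constants $1/8$ and $1$ (Theorem~\ref{th.size}). We then compare NSM with k-NN in high Euclidean dimension, find the sharp factor by which the guaranteed bound can be shrunk at a given asymptotic confidence level, and treat two noisy settings.

Describing nearest neighbor statistics through a local Poisson process is a standard method \cite{penrose}, which has also been applied to trajectories \cite{pene,platzer}. To our knowledge, the resulting law for NSM, its ordering in $L$ and the bounds on its size are new.

\section{Preliminaries}

\textit{Notation}: $\|\cdot\|$ is any norm on $\R^d$, $K$ is its unit ball and $\|g\|_*\coloneqq\max_{z\in K}g\cdot z$. Lebesgue measure is scaled so that $\vol(K)=1$, and all integrals and densities on $\R^d$ refer to this measure. We write $[N]=\{1,\dots,N\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The interval $[0,\infty]$ carries its usual compact topology.
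\bigbreak

\noindent\textit{The dataset:} We observe $D=\{x_n,y_n\}_{n\in[N]}$. Unless noise is mentioned, $y_n=f(x_n)$.

\begin{assumption}\label{as.samples}
The sequence $(x_n)_{n\in\mathbb{Z}}$ is stationary and ergodic, and its terms are almost surely distinct. For some $m\geq1$, the conditional law of $x_n$ given $\mathcal{F}_{n-m}\coloneqq\sigma(x_i:i\leq n-m)$ almost surely has a density. The law $\mu$ of $x_n$, whose density we call $p$, has compact support $X$.
\end{assumption}

With $m=1$ this covers independent samples with a density and stationary ergodic Markov chains with a transition density. Larger $m$ leaves room for regressors made of lagged signals. No mixing rate is required.

\begin{assumption}\label{as.f}
The function $f:X\to\R$ is Lipschitz, with best constant $L^\star>0$.
\end{assumption}

We extend $f$ to $\R^d$ with the same constant (McShane's theorem). The gradient $\nabla f$ then exists $\mu$-almost everywhere (Rademacher's theorem).
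\bigbreak

\noindent\textit{The NSM regressor:} The ceiling and the floor are
\[
\overline f_L(x)\coloneqq\min_{n\in[N]}\big(y_n+L\|x-x_n\|\big),\qquad
\underline f_L(x)\coloneqq\max_{n\in[N]}\big(y_n-L\|x-x_n\|\big).
\]
The regressor is $f_L\coloneqq(\overline f_L+\underline f_L)/2$ and the guaranteed error bound is $\Delta_L\coloneqq(\overline f_L-\underline f_L)/2$. We denote by $f_\infty$ the NN regressor, which in case of ties returns the midrange of the tied labels. For each $x$ one has $f_L(x)=f_\infty(x)$ for all large $L$, as on the plateaus described in \cite{mj}.

An estimate is \textit{non-falsified} if it is at least
\[
\Lh\coloneqq\max_{i\neq j}\frac{|y_i-y_j|}{\|x_i-x_j\|}.
\]
By ergodicity the samples become dense in $X$, so $\Lh\uparrow L^\star$ almost surely. For $L\geq\Lh$, the interval $[\underline f_L(x),\overline f_L(x)]$ is nonempty and grows with $L$. It contains $f(x)$ when $L\geq L^\star$. With $\delta(x)\coloneqq\min_n\|x-x_n\|$ we have
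\begin{equation}\label{eq.worst}
|f_L-f|\leq L^\star\delta\ \text{ if } L\geq L^\star,\qquad |f_L-f|\leq 2L^\star\delta\ \text{ if } L\geq\Lh.
\end{equation}
Indeed, for $L\geq L^\star$, add $\overline f_L-f\leq(L+L^\star)\delta$ and $\underline f_L-f\leq-(L-L^\star)\delta$, and then apply the result to $-f$. For $\Lh\leq L<L^\star$, both $f_L$ and $f$ are within $L^\star\delta$ of the nearest label. No method improves the first bound in the worst case, because the functions $\pm L^\star\delta$ produce the same data.
\bigbreak

\noindent\textit{The local model:} Let $\Pi$ be a Poisson process of unit intensity on $\R^d$, with points $z_1,z_2,\dots$ ordered by norm. Give the point $z$ the label $g\cdot z$, and predict at the origin. For $\|g\|_*<L<\infty$ put
\[
U\coloneqq\min_{z\in\Pi}(L\|z\|+g\cdot z),\qquad V\coloneqq\min_{z\in\Pi}(L\|z\|-g\cdot z).
\]
The NSM error and its guaranteed bound are then
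\[
W_{g,L}\coloneqq\frac{U-V}{2},\qquad Z_{g,L}\coloneqq\frac{U+V}{2}.
\]
At the endpoints we set $W_{g,\infty}\coloneqq g\cdot z_1$, the NN error, and $W_{g,\|g\|_*}\coloneqq0$. The reflection $z\mapsto-z$ shows that the law of $W_{g,L}$ is symmetric.

Let $\xi\coloneqq g\cdot\zeta/\|\zeta\|$ with $\zeta$ uniform on $K$. This variable is symmetric, $|\xi|\leq\|g\|_*$, and integration in polar coordinates reads
\begin{equation}\label{eq.polar}
\int h(\|z\|,g\cdot z)\dd z=d\;\E\int_0^\infty h(r,r\xi)\,r^{d-1}\dd r .
\end{equation}
Since $\Pi$ misses a set $S$ with probability $e^{-\vol(S)}$, we get for $a,b\geq0$
\begin{equation}\label{eq.law}
\PP(U>a,\,V>b)=\exp\Big(-\E\Big[\max\Big\{\frac{a}{L+\xi},\frac{b}{L-\xi}\Big\}^d\Big]\Big).
\end{equation}
In particular, $U^d$ and $V^d$ are exponential with rate $v$, and $\min\{U,V\}^d$ is exponential with rate $\bar v$, where
\begin{equation}\label{eq.v}
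v=v(g,L)\coloneqq\E(L-\xi)^{-d}=\vol\{z:L\|z\|-g\cdot z\leq1\},\qquad \bar v\coloneqq\E(L-|\xi|)^{-d}.
\end{equation}

\section{Theoretical results}

\subsection{Main findings}

We first order the errors in the local model and then transfer the conclusion to the dataset. The starting point is that, even for finite $L$, a single sample decides whether NSM exceeds a given level. For labels $\pm1$ and level $0$, this is the link with NN classification noted in \cite{luxburg}.

\begin{proposition}\label{pr.rule}
Let $w\in\R$. Suppose that a unique index $n$ minimizes $L\|x-x_n\|-|y_n-w|$, and that $y_n\neq w$. Then $f_L(x)-w$ has the sign of $y_n-w$. The same holds for $W_{g,L}$ in the local model when $\|g\|_*<L<\infty$.
\end{proposition}

\PROOF
We have
\[
\overline f_L(x)-w=\min_i\big(L\|x-x_i\|+(y_i-w)\big),\qquad w-\underline f_L(x)=\min_i\big(L\|x-x_i\|-(y_i-w)\big).
\]
If $y_n>w$, the second minimum equals $L\|x-x_n\|-|y_n-w|$, and every term of the first is strictly larger. Hence $f_L(x)>w$. The case $y_n<w$ is symmetric. In the local model all minima are attained, so the argument is unchanged. \QEDB
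\bigbreak

The geometric ingredient is a comparison between caps of a convex body and cones, in the spirit of Gr\"unbaum's argument \cite{grunbaum}.

\begin{proposition}\label{pr.cap}
Let $C\subset\R^d$ be a convex body and $g\neq0$. For $c<\max_{z\in C}g\cdot z$, let $R(c)$ be the average of $(d+1)\,g\cdot z-d\,c$ over the cap $C\cap\{g\cdot z>c\}$. Then $R(c)>c$, and $R$ is non-increasing.
\end{proposition}

\PROOF
Let $G(c)$ be the volume of the cap and $Q(c)\coloneqq\int_C(g\cdot z-c)_+\dd z$. Then $Q'=-G$ and $R(c)=c+(d+1)Q(c)/G(c)>c$. The number $Q(c)$ is the volume of the convex set
\[
S_c\coloneqq\{(z,s):z\in C,\ 0\leq s\leq g\cdot z-c\}\subset\R^{d+1},
\]
and $(1-\lambda)S_c+\lambda S_{c'}\subset S_{(1-\lambda)c+\lambda c'}$ for $\lambda\in[0,1]$. By the Brunn--Minkowski inequality, $\psi\coloneqq Q^{1/(d+1)}$ is concave. Also $\psi'<0$ and $R(c)=c+\psi(c)/|\psi'(c)|$. For $c'<c$, concavity gives $\psi(c')\geq\psi(c)+|\psi'(c')|(c-c')$ and $|\psi'(c')|\leq|\psi'(c)|$. Therefore $R(c')\geq c+\psi(c)/|\psi'(c')|\geq R(c)$. \QEDB

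\begin{theorem}\label{th.mono}
For every dimension, every norm, every $g\neq0$ and every $w>0$, the probability $\PP(|W_{g,L}|>w)$ is strictly increasing in $L\in[\|g\|_*,\infty]$.
\end{theorem}

\PROOF
By scaling, assume $\|g\|_*=1$, and put $t=1/L$. The probability vanishes at $t=1$. By symmetry, it suffices to show that $\PP(W_{g,L}>w)$ is positive and strictly decreasing in $t\in[0,1)$.

Note that $\PP(\xi>c)>0$ for $c<1$. Moreover, $\xi$ has no atom in $(-1,1)$. Indeed, for $0\leq c<1$ the concave function $g\cdot z-c\|z\|$ is positive somewhere, so its zero set lies in the boundary of a convex set and has zero volume.

\textit{Step 1: a formula for the tail.} Give each $z\in\Pi$ the score $\|z\|-t|g\cdot z-w|$. Level sets of the score have zero volume, so the minimizer is almost surely unique. By Proposition~\ref{pr.rule}, or by definition if $t=0$, we have $W_{g,L}>w$ exactly when the minimizer has a label above $w$. Define
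\[
A(s,t,u)\coloneqq\vol\{z:g\cdot z>u,\ \|z\|-t(g\cdot z-u)\leq s\},\qquad A_\pm(s,t)\coloneqq A(s,t,\pm w).
\]
The least score among labels above $w$ exceeds $s$ with probability $e^{-A_+(s,t)}$. By reflection, the least score among labels below $w$ does so with probability $e^{-A_-(s,t)}$. These two least scores are independent.

Since $\|z\|\geq g\cdot z$, we have $A_+=0$ for $s\leq w$. We will see in Step~2 that $\partial_sA_+>0$ for $s>w$. As $A_+$ is continuous and unbounded in $s$, each $\alpha>0$ determines a unique $s(\alpha,t)>w$ with $A_+(s(\alpha,t),t)=\alpha$. Hence
\begin{equation}\label{eq.tail}
\PP(W_{g,L}>w)=\int_0^\infty\exp\big(-\alpha-A_-(s(\alpha,t),t)\big)\dd\alpha>0 .
\end{equation}

\textit{Step 2: derivatives.} Let $s>w$ and $u=\pm w$, and put
\[
a\coloneqq s-tu>0,\qquad \rho\coloneqq\frac{a}{1-t\xi},\qquad K_t\coloneqq\{z:\|z\|-t\,g\cdot z\leq1\}.
\]
The set measured by $A$ is the cap $aK_t\cap\{g\cdot z>u\}$. In the coordinates of \eqref{eq.polar} it is given by $r\leq\rho$ and $r\xi>u$. Since $\rho\xi>u$ is equivalent to $\xi>u/s$,
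\begin{equation}\label{eq.A}
\begin{aligned}
A_+&=\E\big[\big(\rho^d-(w/\xi)^d\big)\ind\{\xi>w/s\}\big],\\
A_-&=\E\big[\rho^d\,\ind\{\xi>-w/s\}+(w/|\xi|)^d\,\ind\{\xi\leq-w/s\}\big],
\end{aligned}
\end{equation}
where $\rho$ is taken with $u=w$ in the first line and with $u=-w$ in the second. The integrands are locally Lipschitz in $(s,t)$, uniformly in $\xi$. They are continuously differentiable except when $\xi=u/s$, an event of probability zero. We have $\partial_s\rho=\rho/a$ and $\partial_t\rho=\rho(\rho\xi-u)/a$. By dominated convergence, $A_\pm$ are continuously differentiable, with
\begin{equation}\label{eq.der}
\partial_sA=\frac da\,\E\big[\rho^d\,\ind\{\xi>u/s\}\big]>0,\qquad
\partial_tA=\frac da\,\E\big[\rho^d(\rho\xi-u)_+\big].
\end{equation}

\textit{Step 3: comparison.} From \eqref{eq.A} and \eqref{eq.der},
\begin{equation}\label{eq.ds}
\partial_sA_+\geq\frac{d\,A_+}{s-tw},\qquad \partial_sA_-\leq\frac{d\,A_-}{s+tw}.
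\end{equation}
The derivative of $r\mapsto r^d(r\xi-u)_+$ is $r^{d-1}\big((d+1)r\xi-d\,u\big)\ind\{r\xi>u\}$. Thus \eqref{eq.polar} gives
\[
\partial_tA=\frac1a\int_{aK_t\cap\{g\cdot z>u\}}\big((d+1)\,g\cdot z-d\,u\big)\dd z=A\,R(u/a),
\]
where $R$ is the function of Proposition~\ref{pr.cap} for the convex body $K_t$. That proposition yields $\partial_tA_+\leq A_+R(0)$ and $\partial_tA_-\geq A_-R(0)$, with $R(0)>0$. Combining with \eqref{eq.ds},
\begin{equation}\label{eq.key}
\frac{\partial_tA_+}{\partial_sA_+}\;\leq\;\frac{(s-tw)R(0)}{d}\;\leq\;\frac{(s+tw)R(0)}{d}\;\leq\;\frac{\partial_tA_-}{\partial_sA_-},
\end{equation}
and the middle inequality is strict for $t>0$. By the implicit function theorem,
\[
\frac{\mathrm d}{\mathrm dt}A_-(s(\alpha,t),t)=\partial_sA_-\Big(\frac{\partial_tA_-}{\partial_sA_-}-\frac{\partial_tA_+}{\partial_sA_+}\Big)>0\qquad\text{for }0<t<1 .
\]
The integrand of \eqref{eq.tail} is therefore strictly decreasing in $t\in[0,1)$. \QEDB
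\bigbreak

We now return to the dataset. Around a point $x$ with $0<p(x)<\infty$, magnify it by setting
\[
r_N(x)\coloneqq(Np(x))^{-1/d},\qquad \Pi_{N,x}\coloneqq\{(x_n-x)/r_N(x):n\in[N]\}.
\]
The next proof follows the conditional probability approach to Poisson limits \cite{freedman}. Two query points are treated jointly, so that we can later describe the error of a single dataset and not only its average over datasets.

\begin{proposition}\label{pr.poisson}
Under Assumption~\ref{as.samples}, every sequence $N\to\infty$ has a subsequence along which, for $\mu\otimes\mu$-almost every $(x,x')$, the pair $(\Pi_{N,x},\Pi_{N,x'})$ converges in distribution, in the vague topology, to two independent copies of $\Pi$.
\end{proposition}

\PROOF
Let $p_n(z)$ be the conditional density of $x_n$ given $\mathcal F_{n-m}$, chosen as a fixed measurable function of $(z,x_{n-m},x_{n-m-1},\dots)$, and take $p=\E p_0$. Lebesgue's differentiation theorem holds for integrable Banach-valued maps \cite[Sec.~2.3]{hytonen}. Applied to $z\mapsto p_0(z)\in\mathcal L^1(\PP)$, it gives for almost every $x$
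\begin{equation}\label{eq.leb}
\int_{\|z-x\|\leq r}\E|p_0(z)-p_0(x)|\dd z=o(r^d)\qquad(r\to0).
\end{equation}
Let $B_N$ be the union of the balls of radius $CN^{-1/d}$ around $x$ and $x'$. For $1\leq j<m$, Fubini's theorem shows that
\[
\iint_{X\times X}N\,\PP(x_0,x_j\in B_N)\dd x\dd x'\leq2C^d\vol(X)\,\PP\big(\|x_0-x_j\|\leq2CN^{-1/d}\big)+\frac{2C^{2d}}{N}.
\]
This tends to zero because $x_0\neq x_j$ almost surely. Pass to a subsequence along which the integrand tends to zero almost everywhere, for all these $j$ and all positive integers $C$. Fix such a pair $x\neq x'$, with \eqref{eq.leb} and $0<p<\infty$ at both points.

Let $h,h':\R^d\to[0,1]$ be continuous with compact support, let $\lambda\coloneqq\int h+\int h'$, and put
\[
Y_n\coloneqq h\Big(\frac{x_n-x}{r_N(x)}\Big)+h'\Big(\frac{x_n-x'}{r_N(x')}\Big),\qquad P_k\coloneqq\prod_{n=1}^k(1-Y_n),
\]
with $P_k=1$ for $k\leq0$. For large $N$, at most one term of $Y_n$ is nonzero. Convergence of point processes is equivalent to convergence of their Laplace functionals \cite[Ch.~4]{kallenberg}, so it suffices to prove $\E P_N\to e^{-\lambda}$.

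The sequence $T_n\coloneqq\frac{p_n(x)}{p(x)}\int h+\frac{p_n(x')}{p(x')}\int h'$ is stationary and ergodic with mean $\lambda$. By \eqref{eq.leb},
\[
\E\big|\E[Y_n\mid\mathcal F_{n-m}]-T_n/N\big|=o(1/N).
\]
Furthermore, $0\leq P_{k-m}-P_{k-1}\leq\sum_{j=1}^{m-1}Y_{k-j}$, and $\E[Y_0Y_j]=o(1/N)$ for $1\leq j<m$. Hence, uniformly in $k\in[N]$,
\[
\E P_{k-1}-\E P_k=\E[P_{k-1}Y_k]=\E[P_{k-m}T_k]/N+o(1/N).
\]
The weights $P_{k-m}\in[0,1]$ are non-increasing in $k$. Summation by parts therefore gives, for $l\leq N$,
\[
\Big|\sum_{k=1}^lP_{k-m}(T_k-\lambda)\Big|\leq\max_{i\leq N}\Big|\sum_{k=1}^i(T_k-\lambda)\Big| .
\]
After division by $N$, the right-hand side is uniformly integrable and tends to zero almost surely by the ergodic theorem. Also $\sum_{k=1}^l(P_{k-m}-P_{k-1})\leq m$. We conclude that
\[
\E P_l=1-\frac\lambda N\sum_{k=1}^l\E P_{k-1}+o(1)\qquad\text{uniformly in }l\leq N .
\]
The sequence $(1-\lambda/N)^l$ solves this recursion without the error term, and Gr\"onwall's inequality gives $\E P_N\to e^{-\lambda}$. \QEDB
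\bigbreak

For a loss $\varphi:[0,\infty)\to\R$, define the test error of the fitted model and its candidate limit by
\[
J_N(L)\coloneqq\int_X\varphi\big(N^{1/d}|f_L-f|\big)\dd\mu,\qquad
J(L)\coloneqq\int_X\E\,\varphi\big(p(x)^{-1/d}|W_{\nabla f(x),L}|\big)\dd\mu(x).
\]
We call $\varphi$ \textit{admissible} if it is bounded and Lipschitz. When the samples are independent, $X$ is convex and $p$ is bounded away from zero on $X$, we also admit $\varphi(s)=s^q$ with $1\leq q<\infty$.

\begin{theorem}\label{th.limit}
Under Assumptions~\ref{as.samples} and~\ref{as.f}, for every admissible loss,
\[
\sup_{\Lh\leq L\leq\infty}\big|J_N(L)-J(L\vee L^\star)\big|\longrightarrow0\quad\text{in probability},
\]
and $J$ is continuous on $[L^\star,\infty]$.
\end{theorem}

\PROOF
It suffices to argue along the subsequences given by Proposition~\ref{pr.poisson}. For $L\in[0,\infty]$ and $g=\nabla f(x)$, consider the paths
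\[
e_{N,x}(L)\coloneqq N^{1/d}\big(f_{L\vee\Lh}(x)-f(x)\big),\qquad e_x(L)\coloneqq p(x)^{-1/d}\,W_{g,L\vee L^\star}.
\]

\textit{Step 1: convergence of paths.} We show that, for almost every $(x,x')$, the pair $(e_{N,x},e_{N,x'})$ converges in distribution in $\mathcal C[0,\infty]^2$ to independent versions of $e_x$ and $e_{x'}$. For fixed $f$ and $x$, the path $e_{N,x}$ is a function of $\Pi_{N,x}$. By Skorokhod's representation theorem, we may suppose that both point processes and $\Lh$ converge almost surely. It then remains to prove uniform convergence at one point $x$.

Let $\Lambda$ be the supremum of $|f(z)-f(x)|/\|z-x\|$ over $z\neq x$ in a closed ball whose interior contains $X$. Then $\|g\|_*\leq\Lambda\leq L^\star$. We claim that $\Lambda=L^\star$ forces $\|g\|_*=L^\star$. If a maximizing sequence tends to $x$, this follows from differentiability. Otherwise the supremum is attained at some $z\neq x$. In that case $f$ is affine with slope $\pm L^\star$ on the segment from $x$ to $z$, and the claim follows again.

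The magnified labels $\big(f(x+r_N(x)z)-f(x)\big)/r_N(x)$ converge locally uniformly to $g\cdot z$, and on $\Pi_{N,x}$ they are bounded in absolute value by $\Lambda\|z\|$. Fix $L_0>\Lambda$. For $L\geq L_0$, a point attaining the ceiling or the floor is at most $(L_0+\Lambda)/(L_0-\Lambda)$ times as far away as the nearest point, both in $\Pi_{N,x}$ and in $\Pi$. So only finitely many points matter, and they converge together with their labels. It follows that
\begin{equation}\label{eq.joint}
\big(f_L(x)-f(x),\ \Delta_L(x)\big)/r_N(x)\longrightarrow(W_{g,L},Z_{g,L})
\end{equation}
uniformly on bounded subsets of $[L_0,\infty)$. Since $\|z_1\|<\|z_2\|$, there is a finite $L_1$ such that, for $L\geq L_1$ and all large $N$, the nearest point attains both the ceiling and the floor. The first component of \eqref{eq.joint} thus converges uniformly on $[L_0,\infty]$ to a continuous limit.

If $\Lambda<L^\star$, choose $L_0<L^\star$ and use $\Lh\to L^\star$ to get $e_{N,x}\to e_x$ uniformly. Otherwise $\|g\|_*=L^\star$, and we take any $L_0>L^\star$. For $L\leq L_0$, both $f_{L\vee\Lh}(x)$ and $f(x)$ lie in $[\underline f_{L_0}(x),\overline f_{L_0}(x)]$, while $|W_{g,L\vee L^\star}|\leq Z_{g,L_0}$. Therefore
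\[
\limsup_N\ \sup_{L\in[0,\infty]}|e_{N,x}(L)-e_x(L)|\leq3\,p(x)^{-1/d}Z_{g,L_0}.
\]
The open convex set $\{L^\star\|z\|-g\cdot z<1\}$ contains a ray, so it has infinite volume. By \eqref{eq.v}, $v(g,L_0)\to\infty$ as $L_0\downarrow L^\star$. Hence $Z_{g,L_0}\to0$ in probability, and by monotonicity almost surely. This completes Step~1.

\textit{Step 2: averaging over the query point.} For a given dataset, let $\nu_N$ be the law of $e_{N,x}$ when $x\sim\mu$. Let $\nu$ be the law of $e_x$ when $x\sim\mu$ is independent of $\Pi$. For a bounded continuous $F$ on $\mathcal C[0,\infty]$ with $\int F\dd\nu=0$, Step~1 and dominated convergence give
\[
\E\Big(\int F\dd\nu_N\Big)^2=\iint\E\big[F(e_{N,x})F(e_{N,x'})\big]\dd\mu(x)\dd\mu(x')\longrightarrow\Big(\int F\dd\nu\Big)^2=0 .
\]
On a separable metric space, weak convergence is determined by countably many test functions, and it implies uniform convergence over any uniformly bounded and uniformly Lipschitz family \cite[Ch.~11]{dudley}. So $\nu_N\to\nu$ weakly, almost surely along a further subsequence. The functionals $e\mapsto\varphi(|e(L)|)$, $L\in[0,\infty]$, form such a family when $\varphi$ is bounded and Lipschitz. This proves the convergence for these losses. Continuity of $J$ follows from that of the paths $e_x$.

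\textit{Step 3: power losses.} Under the additional conditions there is $c>0$ such that every ball of radius $s\leq\operatorname{diam}X$ centered in $X$ has $\mu$-measure at least $cs^d$. Thus $\PP(N^{1/d}\delta(x)>s)\leq e^{-cs^d}$ for all $x\in X$, $N$ and $s>0$. By \eqref{eq.worst}, $\sup_L|e_{N,x}(L)|\leq2L^\star N^{1/d}\delta(x)$, and likewise $|W_{g,L\vee L^\star}|\leq L^\star\|z_1\|$. Replace $s^q$ by $\min\{s,M\}^q$. The largest resulting change in $J_N$ or $J$ over all $L$ has an expectation that tends to zero as $M\to\infty$, uniformly in $N$. Both claims then follow from the bounded case. \QEDB
\bigbreak

Together, the two theorems determine how $L$ should be chosen for prediction.

\begin{theorem}\label{th.tuning}
Let Assumptions~\ref{as.samples} and~\ref{as.f} hold, with $\nabla f\neq0$ on a set of positive $\mu$-measure. Let $\varphi$ be admissible, non-decreasing and non-constant. Then $J$ is strictly increasing on $[L^\star,\infty]$. For any random $L_N\in[\Lh,\infty]$, which may depend on the data and on $f$,
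\[
J_N(L_N)-\inf_{L\geq\Lh}J_N(L)\to0\ \text{ in probability}\quad\iff\quad L_N\to L^\star\ \text{ in probability}.
\]
In particular, $L_N=\Lh$ is asymptotically optimal, and $L_N=\kappa\Lh$ is not, for any fixed $\kappa>1$.
\end{theorem}

\PROOF
For $c>0$ we have $\E\varphi(c|W_{g,L}|)=\varphi(0)+\int_{(0,\infty)}\PP(c|W_{g,L}|>s)\dd\varphi(s)$. By Theorem~\ref{th.mono} this is strictly increasing in $L$ if $g\neq0$, and it is constant if $g=0$. So $J$ is strictly increasing. By Theorem~\ref{th.limit}, the difference in the statement equals $J(L_N\vee L^\star)-J(L^\star)$ up to a term that vanishes in probability. The equivalence follows because $J$ is continuous and strictly increasing, and $L_N\geq\Lh\to L^\star$. \QEDB
\bigbreak

We next measure how much accuracy is at stake.

\begin{theorem}\label{th.size}
Let $g\neq0$, $\|g\|_*<L<\infty$ and $\Gamma_d\coloneqq\Gamma(1+1/d)$. Then
\begin{equation}\label{eq.means}
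\E|W_{g,L}|=\Gamma_d\big(v^{-1/d}-\bar v^{-1/d}\big),\qquad \E Z_{g,L}=\Gamma_d\,v^{-1/d},\qquad \E|W_{g,\infty}|=\Gamma_d\,\E|\xi| .
\end{equation}
For every dimension and every norm,
\[
\frac18\min\Big\{\E|W_{g,\infty}|,\ \frac{\E Z_{g,L}}{d}\Big\}\;\leq\;\E|W_{g,L}|\;\leq\;\min\Big\{\E|W_{g,\infty}|,\ \frac{\E Z_{g,L}}{d}\Big\}.
\]
\end{theorem}

\PROOF
Assume $\|g\|_*=1$. The first two identities follow from \eqref{eq.law} and $|W_{g,L}|=Z_{g,L}-\min\{U,V\}$. For the third, $\|z_1\|^d$ is standard exponential and independent of $g\cdot z_1/\|z_1\|$, which has the law of $\xi$.

Put $\theta\coloneqq\bar v/v$ and $H(s)\coloneqq(L-s)^{-d}+(L+s)^{-d}$. By the symmetry of $\xi$,
\begin{equation}\label{eq.theta}
\theta-1=\frac{\E\big[H(|\xi|)\tanh\big(d\artanh(|\xi|/L)\big)\big]}{\E H(|\xi|)}\in[0,1].
\end{equation}
For $\theta\in[1,2]$, Bernoulli's inequality and $1-e^{-s}\leq s$ give
\begin{equation}\label{eq.ratio}
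\frac{\theta-1}{2d}\;\leq\;1-\theta^{-1/d}=\frac{\E|W_{g,L}|}{\E Z_{g,L}}\;\leq\;\frac{\ln2}{d}.
\end{equation}
With Theorem~\ref{th.mono}, this proves the upper bound.

For the lower bound, let $b\coloneqq\E|\xi|$ and apply Proposition~\ref{pr.cap} to $K$. By \eqref{eq.polar}, $R(0)=d\,b$. Since $c<R(c)\leq R(0)$ for $0\leq c<1$, we get $d\,b\geq1$. The first inequality of \eqref{eq.key} at $t=0$ and $s=1$ reads $\E(\xi-w)_+\leq b\,\PP(\xi>w)$ for $0<w<1$. Integrating over $w$ gives $\E\xi^2\leq2b^2$.

Now let $Y\coloneqq d|\xi|/L$ and $y\coloneqq\E Y=d\,b/L$. Both factors in the numerator of \eqref{eq.theta} increase with $|\xi|$, so their covariance is non-negative. Using next $\tanh s\geq s/(1+s)$ and the Cauchy--Schwarz inequality,
\[
\theta-1\geq\E\tanh Y\geq\E\frac{Y}{1+Y}\geq\frac{y^2}{y+\E Y^2}\geq\frac{y}{1+2y}.
\]
If $y\geq1/2$, then $\theta-1\geq1/4$, and \eqref{eq.ratio} gives $\E|W_{g,L}|\geq\E Z_{g,L}/(8d)$. If $y<1/2$, then $L>2d\,b\geq2$, so $v\leq(L/2)^{-d}$. In this case \eqref{eq.ratio} gives $\E|W_{g,L}|\geq\Gamma_d\frac L2\cdot\frac{y}{4d}=\E|W_{g,\infty}|/8$. \QEDB

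\subsection{Additional analysis}

The limit found in \cite{mj} is k-NN with $k=1$. In high Euclidean dimension, a fixed safety factor instead gives the accuracy of a number of neighbors proportional to $d$. The NN error is only approached at safety factors of order $\sqrt d$. Let $W^{(k)}\coloneqq\frac1k\sum_{j\leq k}g\cdot z_j$ be the k-NN error in the local model, and let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{pr.knn}
Let the norm be Euclidean, $g\neq0$, $L=\kappa\|g\|$ and $d\to\infty$. If $\kappa>1$ is fixed, then
\[
\frac{\E\,W_{g,L}^2}{\E\,(W^{(k)})^2}\to1\qquad\text{for}\qquad k=\Big\lceil\frac{12\,d}{\pi^2(\kappa^2-1)}\Big\rceil .
\]
If $\kappa=\sqrt d/\lambda$ with $\lambda>0$ fixed, then $\E|W_{g,L}|/\E|W_{g,\infty}|\to\sqrt{\pi/2}\,\ln(2\Phi(\lambda))/\lambda$.
\end{proposition}

\PROOF
Let $\|g\|=1$. The set in \eqref{eq.v} is an ellipsoid with one semi-axis $L/(L^2-1)$ and all others $(L^2-1)^{-1/2}$. Hence $L^dv=(1-L^{-2})^{-(d+1)/2}$.

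Suppose $\kappa$ is fixed. The variables $\mathcal E_1=vU^d$ and $\mathcal E_2=vV^d$ are standard exponential. By \eqref{eq.law}, $-\ln\PP(\mathcal E_1>a,\mathcal E_2>b)$ differs from $a+b$ by
\[
v^{-1}\,\E\min\{a(L+\xi)^{-d},\,b(L-\xi)^{-d}\}\leq\frac{a\vee b}{L^dv}\to0,
\]
so they are asymptotically independent. Thus $2d\,v^{1/d}W_{g,L}=d(\mathcal E_1^{1/d}-\mathcal E_2^{1/d})$ converges to the standard logistic law, whose variance is $\pi^2/3$. Second moments converge as well, because $\ln s\leq d(s^{1/d}-1)\leq s-1$. This gives $\E W_{g,L}^2\sim\pi^2(\kappa^2-1)/(12d^2)$.

The directions of the $z_j$ are independent, uniform and independent of the norms. So $\E(W^{(k)})^2=\frac{1}{d\,k^2}\sum_{j\leq k}\E\|z_j\|^2$. For $d\geq2$, Jensen's inequality and $\E\|z_j\|^d=j$ give $\Gamma(1+2/d)\leq\E\|z_j\|^2\leq j^{2/d}$. Hence $\E(W^{(k)})^2\sim1/(d\,k)$, which proves the first claim.

If $L=\sqrt d/\lambda$, then $L^dv\to e^{\lambda^2/2}$. The variable $\sqrt d\,\xi$ converges to a standard normal $G$ and satisfies $\E e^{s\sqrt d\,\xi}\leq e^{s^2/2}$. Since $(1-|\xi|/L)^{-d}\leq e^{2\lambda\sqrt d\,|\xi|}$ for $L\geq2$, uniform integrability gives $L^d\bar v\to\E e^{\lambda|G|}=2\Phi(\lambda)e^{\lambda^2/2}$ and $\sqrt d\,\E|\xi|\to\sqrt{2/\pi}$. Substituting in \eqref{eq.means} proves the second claim. \QEDB
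\bigbreak

The number $2\Phi(\lambda)$ is the extremal coefficient of the H\"usler--Reiss law \cite{husler}. The next result uses another device from extreme value theory, a race between two exponential variables, to turn the factor $1/d$ into a prediction interval.

\begin{theorem}\label{th.shrink}
Let Assumptions~\ref{as.samples} and~\ref{as.f} hold, fix $L\in(L^\star,\infty)$ and $\alpha\in(0,1)$, and let $x\sim\mu$ be independent of the data. Then
\[
\limsup_{N\to\infty}\PP\big(|f_L(x)-f(x)|>\tau\,\Delta_L(x)\big)\leq\alpha\qquad\text{for}\qquad\tau\coloneqq\tanh\Big(\frac1{2d}\ln\frac{2-\alpha}{\alpha}\Big).
\]
For each norm and dimension, no smaller $\tau$ works for all such sampling laws, ground-truths and estimates.
\end{theorem}

\PROOF
Let $q\coloneqq(1+\tau)/(1-\tau)$, so that $2/(1+q^d)=\alpha$. The event $W_{g,L}\geq\tau Z_{g,L}$ is the event $V\leq U/q$. Give each $z\in\Pi$ the score $\min\{L\|z\|-g\cdot z,\ (L\|z\|+g\cdot z)/q\}$. The first entry is the minimum exactly on the cone $g\cdot z\geq\tau L\|z\|$. So $V\leq U/q$ holds exactly when the almost surely unique point of least score lies in this cone. By \eqref{eq.polar}, the $d$-th powers of the least scores inside and outside the cone are independent exponentials with rates $a_1$ and $q^da_2$, where
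\[
a_1=\E\big[(L-\xi)^{-d}\ind\{\xi\geq\tau L\}\big],\qquad a_2=\E\big[(L-\xi)^{-d}\ind\{\xi>-\tau L\}\big].
\]
The symmetry of $\xi$ was used for $a_2$. Since $a_1\leq a_2$,
\[
\PP(|W_{g,L}|\geq\tau Z_{g,L})=\frac{2a_1}{a_1+q^da_2}\leq\alpha .
\]
The bound follows from \eqref{eq.joint}, the portmanteau theorem and Fatou's lemma, applied along the subsequences of Proposition~\ref{pr.poisson}.

For sharpness, sample $f(x)=g\cdot x$ independently and uniformly on $K$, and let $L\downarrow\|g\|_*=L^\star$. Then $v\to\infty$, whereas $a_1\leq a_2\leq v\leq a_1+(L-\tau L)^{-d}$. So $a_1/a_2\to1$, and the displayed probability tends to $2/(1+q^d)$. This computation holds for every threshold in $(0,1)$. Given $\tau''<\tau$, choose a positive $\tau'\in(\tau'',\tau)$. For $L$ close to $L^\star$ we get $\PP(|W_{g,L}|>\tau''Z_{g,L})\geq\PP(|W_{g,L}|\geq\tau'Z_{g,L})>\alpha$, and the portmanteau theorem shows that $\tau''$ fails. \QEDB
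\bigbreak

Finally, let $y_n=f(x_n)+\varepsilon_n$, where the $\varepsilon_n$ are independent, identically distributed, symmetric and independent of the inputs. We first consider bounded noise with a power law at its endpoints. The upper bounds in \cite{huang} are then of order $(\ln N/N)^{1/(d+\eta)}$ in the uniform norm. We obtain the exact pointwise law.

\begin{proposition}\label{pr.noise}
Let Assumptions~\ref{as.samples} and~\ref{as.f} hold with independent samples, and let $L^\star<L<\infty$. Suppose $|\varepsilon_n|\leq\bar\varepsilon$ and $\PP(\varepsilon_n+\bar\varepsilon\leq s)\sim cs^\eta$ as $s\downarrow0$, with $\bar\varepsilon,c,\eta>0$. Put $\gamma=1/(d+\eta)$ and $c'=c\,\Gamma(d+1)\Gamma(\eta+1)/\Gamma(d+\eta+1)$. Then, for $\mu$-almost every $x$,
\[
N^\gamma\big(f_L(x)-f(x)\big)\longrightarrow\big(c'p(x)\,v(\nabla f(x),L)\big)^{-\gamma}\,\frac{\mathcal E_1^\gamma-\mathcal E_2^\gamma}{2}
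\]
in distribution, where $\mathcal E_1,\mathcal E_2$ are independent standard exponentials. The scale factor increases strictly with $L$ and is of order $L^{d/(d+\eta)}$ for large $L$.
\end{proposition}

\PROOF
The left-hand side is $(U_N-V_N)/2$, with $U_N=N^\gamma(\overline f_L(x)-f(x)+\bar\varepsilon)$ and $V_N=N^\gamma(f(x)-\underline f_L(x)+\bar\varepsilon)$. For $a>0$, sample $n$ forces $U_N\leq a$ when
\[
\varepsilon_n+\bar\varepsilon\leq aN^{-\gamma}-\big(f(x_n)-f(x)+L\|x_n-x\|\big).
\]
This requires $\|x_n-x\|\leq aN^{-\gamma}/(L-L^\star)$. Let $x$ be a Lebesgue point of $p$ with $p(x)>0$ at which $g=\nabla f(x)$ exists. Substituting $x_n=x+N^{-\gamma}z$, we see that $N$ times the probability of this event tends to
\[
c\,p(x)\int(a-g\cdot z-L\|z\|)_+^\eta\dd z=c'p(x)\,v\,a^{d+\eta}.
\]
The same computation applies to $V_N\leq b$. One sample cannot force both events once $(a+b)N^{-\gamma}<2\bar\varepsilon$. By independence, $\PP(U_N>a,V_N>b)\to\exp\big(-c'p(x)v\,(a^{d+\eta}+b^{d+\eta})\big)$, which gives the limit. By \eqref{eq.v}, $v$ decreases strictly with $L$ and $L^dv\to1$. \QEDB
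\bigbreak

For affine ground-truths and isotropic sampling, the ordering holds at every sample size. The statement is reminiscent of Proschan's peakedness theorem for weighted averages \cite{proschan}, and its proof uses the composition formula of total positivity \cite{karlin}.

\begin{proposition}\label{pr.finite}
Let the norm be Euclidean, $d\geq3$, and let $f$ be affine with gradient $g\neq0$. Let $x_n=x+r_n\vartheta_n$, with fixed radii $r_n>0$ and independent uniform unit vectors $\vartheta_n$. Let the noise have an even log-concave density $\chi$. Then, for all $N$ and $w>0$, $\PP(|f_L(x)-f(x)|>w)$ is non-decreasing in $L\in[\|g\|,\infty)$.
\end{proposition}

\PROOF
Assume $\|g\|=1$ and $f(x)=0$. The labels are independent with even continuous densities $\pi_n$. Condition on all the values $a_n\coloneqq|y_n-w|$. The odds of $y_n>w$ are then $\pi_n(a_n+w):\pi_n(a_n-w)$. By Proposition~\ref{pr.rule}, the odds of $f_L(x)>w$ are those of the almost surely unique index minimizing $Lr_n-a_n$.

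Let $1\leq L<L'$, with minimizers $j$ and $i$ respectively. Comparing the two minimality conditions gives $r_j\geq r_i$ and $a_j-a_i\geq L(r_j-r_i)\geq r_j-r_i$. The endpoints $l_n\coloneqq-a_n-r_n$ and $h_n\coloneqq-a_n+r_n$ therefore satisfy $l_j\leq l_i$ and $h_j\leq h_i$. We have $\pi_n(a_n+u)=\int\beta_n(s)\chi(u-s)\dd s$, where $\beta_n$ is the density on $(l_n,h_n)$ proportional to $((s-l_n)(h_n-s))^{(d-3)/2}$. The ratios $(s-l_i)/(s-l_j)$ and $(h_i-s)/(h_j-s)$ are non-decreasing on $(l_i,h_j)$. Hence $\beta_j(s)\beta_i(s')\geq\beta_j(s')\beta_i(s)$ for $s<s'$. Now
\begin{multline*}
\pi_j(a_j-w)\pi_i(a_i+w)-\pi_j(a_j+w)\pi_i(a_i-w)
=\iint_{s<s'}\big[\beta_j(s)\beta_i(s')-\beta_j(s')\beta_i(s)\big]\\
\times\big[\chi(-w-s)\chi(w-s')-\chi(w-s)\chi(-w-s')\big]\dd s\dd s'.
\end{multline*}
The second bracket is non-negative by log-concavity. So the odds at $L'$ are at least those at $L$. Taking expectations and using the symmetry of $f_L(x)$ finishes the proof. \QEDB

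\section{Discussion}

The Lipschitz estimate serves two purposes, and for noiseless data our results suggest using a different value for each. Certification needs $L\geq L^\star$. Prediction is asymptotically best with $\Lh$, so for this purpose it does no harm that $\Lh$ approaches $L^\star$ from below. The two choices are compatible, since $f_{\Lh}$ lies between the floor and the ceiling of every valid estimate. When a probabilistic guarantee is enough, Theorem~\ref{th.shrink} shortens the certified interval around $f_L$ by a factor of order $d$.

Our monotonicity concerns the distance to the ground-truth, whereas that of \cite{mj} concerns the distance between NSM and NN. There is thus no conflict with the non-monotonic two-dimensional example reported there. Nor can our ordering hold for each dataset and query point. For $f(x)=x_+$ sampled at $-2$ and $3$, the exact constant $L=1$ predicts $1$ at the origin, while NN predicts the correct value $0$.

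The limit theorems concern a fixed ground-truth. They are not uniform over the Lipschitz class, and we give no rate of convergence to the limit. They apply once $f$ is nearly affine at the scale of the sample spacing, which may require very large datasets in high dimension. In particular, Proposition~\ref{pr.knn} takes $d\to\infty$ after $N\to\infty$. Assumption~\ref{as.samples} excludes deterministic trajectories and data confined to lower-dimensional sets. Theorem~\ref{th.tuning} compares NSM models with one another and covers neither noise nor estimates below $\Lh$.

\section{Numerical example}

Take the $\ell_\infty$ norm, the ground-truth $f(x)=\|x\|_\infty$, and independent uniform samples on $X=[-1,1]^d$. Then $L^\star=1$, and the gradient is almost everywhere a signed coordinate vector. The variable $\xi$ is a random sign with probability $1/d$ and is otherwise uniform on $[-1,1]$. Hence
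\[
v=\frac{L}{2d}\big((L-1)^{-d}-(L+1)^{-d}\big),\qquad \bar v=\frac Ld\big((L-1)^{-d}-L^{-d}\big),\qquad \E|\xi|=\frac{d+1}{2d}.
\]
By Theorem~\ref{th.limit} and \eqref{eq.means}, the ratio of the mean absolute errors of NSM and NN converges in probability to $(v^{-1/d}-\bar v^{-1/d})/\E|\xi|$. Table~\ref{tab} evaluates this formula and involves no simulation. With $L=\Lh$ the limiting ratio is zero.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc|c}
$d$ & $L=1.25$ & $L=2$ & $L=4$ & $L=16$ & $\tau$ for $\alpha=0.05$\\ \hline
1 & 0.20 & 0.50 & 0.75 & 0.94 & 0.95\\
2 & 0.17 & 0.46 & 0.72 & 0.93 & 0.72\\
5 & 0.08 & 0.29 & 0.58 & 0.89 & 0.35\\
10 & 0.04 & 0.15 & 0.40 & 0.82 & 0.18
\end{tabular}
\caption{Limiting ratio of the NSM and NN errors, and the factor $\tau$ of Theorem~\ref{th.shrink}.}
\label{tab}
\end{table}

Since errors scale as $N^{-1/d}$, moderate ratios correspond to large amounts of data. For $d=5$, NN asymptotically needs about $500$ times as many samples as NSM with $L=2$ to reach the same accuracy. Loosening the estimate from $2$ to $4$ multiplies the required number of samples by about $35$.

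\section{Conclusion}

For a fixed Lipschitz ground-truth and large noiseless datasets satisfying Assumption~\ref{as.samples}, each step from NSM toward the nearest neighbor rule loses accuracy wherever the gradient is nonzero. This holds in the stochastic order, for all norms and dimensions, and it makes the largest observed slope an asymptotically optimal non-falsified estimate. Up to a factor $8$, the mean limiting error is the mean guaranteed bound divided by the dimension, until it saturates at the nearest neighbor error.

\end{document}
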